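# Exact Condition for Consistency of Hierarchical Bayes with Normal Product Prior in Linear Inverse Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nakajima and Watanabe analyzed the variational Bayes (VB) approach in an automatic relevance determination model in which each current is the product of a normal time series and a normal scale. We ask whether irrelevant sources are eliminated by this model or by the approximation. For a fixed lead field and a growing number of samples, we determine the learning coefficient of the exact Bayes estimation, with its multiplicity, for every true current. Under an identifiability condition, the Bayes posterior based on $U$ time points is consistent if and only if the irrelevant sites can be divided into $U$ groups, each forming a well-posed problem together with the true sites. For $N$ sensors, $M$ sites in general position, and $K<N$ sources with generic amplitudes, this reads $U\ge (M-K)/(N-K)$. Below this threshold, the Bayes estimation eliminates no site and has the same leading generalization error as maximum likelihood. In the same range, the globally optimal fully factorized VB posterior is consistent, and its estimator has a strictly smaller asymptotic error.

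## 1 Introduction

Brain current estimation from magnetoencephalography data involves many more candidate sites than sensors, and the automatic relevance determination model (ARD) is used to single out the active ones [2]. Nakajima and Watanabe [1] rewrote the ARD in a product form and derived a James-Stein type shrinkage rule from the variational Bayes (VB) approach. They attributed the elimination of irrelevant sites to the singularities of the model, and expected the VB approach to enhance it. The exact Bayes posterior was not examined. This leaves a basic question: in an ill-posed problem, is it the model or the approximation that eliminates the sites?

Earlier results do not decide this. The leading terms of the Bayes free energy of a singular model are governed by the learning coefficient and its multiplicity [3]. These are known for linear neural networks (LNNs) [4], which covers lead fields with orthogonal or parallel columns. Combinatorial formulas are also known for hyperplane arrangements [5], a different class of singularities. The VB approach has been solved in LNNs [6], and the generalization error of the ARD has been studied for a class of priors that give no sparsity [7]. The empirical Bayes approach finds the sparsest solution in the noiseless limit under suitable conditions [8], but it optimizes the scales instead of integrating over them. That a full posterior can behave worse than its mode is known for the Laplace prior [9]. Guarantees for sparse VB regression such as [10] are inherited from the exact posterior, so they give no information where that posterior fails.

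In this paper, we solve the exact Bayes asymptotics of the model of [1] with no restriction on the angles or linear dependences of the lead field columns, and compare the result with the VB approach. Sections 2 to 4 give the framework, the model, and the setting. Section 5 derives the Bayes and VB free energies. Under an identifiability condition, it also gives the limit of the Bayes posterior, the exact condition for its consistency, and a comparison of generalization errors. Section 6 discusses the consequences, and Section 7 concludes.

## 2 Bayes Estimation and Variational Bayes Approach

Let $\phi(w)$ be a prior, and let the likelihood of $n$ samples be proportional to $e^{-nE(w)}$. The Bayes free energy, and the generalized free energy of a trial distribution $r$, are

$$F=-\log\int e^{-nE(w)}\phi(w)dw,\qquad \bar F(r)=n\langle E\rangle_r+\mathrm{KL}(r\|\phi)=F+\mathrm{KL}(r\|p). \tag{1}$$

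Here $p$ is the Bayes posterior and KL is the Kullback-Leibler divergence. We write $\langle\cdot\rangle_r$ for the average over $r$, and omit the subscript when $r=p$. A VB posterior is a *global* minimizer of $\bar F$ in a restricted class, and its mean is the VB estimator.

The generalization error $G(n)$ is the expected divergence from the true distribution of a new sample to the predicted one. The Bayes estimation predicts with the posterior average of the model. For the VB and the maximum likelihood (ML) estimations, we plug the estimator into the model.

## 3 Model

### 3.1 ARD in Product Form

Let $V=(v_1,\dots,v_M)$ be the $N\times M$ lead field. The current is an $M\times U$ matrix $X$, whose row $x_m$ is the time series at site $m$. The model of [1] is

$$Y_i=VX+\varepsilon_i\quad(i=1,\dots,n),\qquad X=BA,\qquad B=\mathrm{diag}(b), \tag{2}$$

where all the elements of $\varepsilon_i$, $A\in\mathbb R^{M\times U}$, and $b\in\mathbb R^M$ are independent standard normal. Other variances reduce to this case by rescaling. After discarding silent sites and sensor directions outside the range of $V$, we assume that every $v_m\ne0$ and that $V$ has rank $N$.

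We take $E=\|\bar Y-VX\|^2/2$, where $\bar Y$ is the sample mean. Matrices carry the Frobenius norm and inner product, and $t$ denotes the transpose. With $\epsilon=n^{-1/2}$, integration over $A$ gives

$$e^{-F}=\int e^{\ell}\phi(b)db,\qquad \ell=-U\log D-Q^2/2, \tag{3}$$

$$\text{where}\quad \Omega=\epsilon^2I+VB^2V^t,\qquad D^2=\det(\Omega/\epsilon^2),\qquad Q=\|\Omega^{-1/2}\bar Y\|.$$

### 3.2 Sets of Sites

Let $X^*$ be the true current, $T$ the set of its nonzero rows, and $Y^*=VX^*$. For a set $S$ of sites, let $V_S$ be the corresponding submatrix and $\rho(S)$ its rank. We call $S$ *feasible* if the span of $V_S$ contains the columns of $Y^*$. Let $K$ be the smallest size of a feasible set, and define

$$f(S)=U\rho(S)+M-|S|,\qquad 2\lambda=\min_{S\ \text{feasible}}f(S). \tag{4}$$

A feasible set attaining the minimum is *optimal*. Let $\kappa$ be the largest number of sets in a strictly increasing chain of optimal sets.

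## 4 Setting

### 4.1 Restrictions on Posterior Distribution

We consider three classes of trial distributions.

- **(R1)** All the elements of $A$ and $b$ are independent. This is the class solved in [1].
- **(R2)** $A$ is independent of $b$, with arbitrary dependence within each.
- **(R3)** $X$ is independent of $b$. This is the factorization of [2], applied here to the prior of Eq.(2).

### 4.2 Summary of Setting

We fix $V$, $U$, and $X^*$, and let $n\to\infty$. Write $\bar Y=Y^*+\epsilon\Xi$. The matrix $\Xi$ is standard normal for every $n$, so we treat it as fixed. A limit that holds for each $\Xi$ then holds in probability.

Put $\omega=1+\|\Xi\|^2$, and let $\mathbb E$ denote the average over $\Xi$. The positive constants $c$ and $C$, and those implied by $\asymp$, depend only on $V$, $U$, and $X^*$. The symbols $O(\cdot)$ and $o(\cdot)$ may also depend on $\Xi$.

The free energy formulas need no further assumption. For statements about recovering $X^*$, we use the following identifiability condition.

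**Condition 1.** (a) The columns of $V_T$ are linearly independent, and their span contains no other $v_m$. (b) The span of every feasible set contains $v_m$ for all $m\in T$.

Part (a) holds if $|T|<N$ and $V$ is in *general position*, i.e., any $N$ columns are linearly independent. Part (b) holds for almost all values of the nonzero rows of $X^*$, for every $U$. Indeed, if the span of $V_S$ misses some $v_m$ with $m\in T$, the feasibility of $S$ is a nontrivial linear constraint on those rows. Under Condition 1, $K=|T|$, and $T$ is the only feasible set of rank at most $K$.

We call $\mathcal I\subseteq T^c$ a *well-posed group* if the columns of $V_{T\cup\mathcal I}$ are linearly independent. Let $R$ be the largest number of sites that $U$ well-posed groups can cover.

## 5 Theoretical Analysis

### 5.1 Bayes Free Energy

Eq.(3) resembles a Feynman parameter integral in dimension $U$. We borrow from that subject the idea of sorting the variables by scale [12, 13].

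**Theorem 1.** *For every $V$ and $X^*$, and all large $n$,*

$$\bigl|F-\lambda\log n+(\kappa-1)\log\log n\bigr|\le C\omega. \tag{5}$$

(Proof) Let $L=\lceil\log(1/\epsilon)\rceil$. Attach to $b$ the increasing sequence $S_j=\{m:|b_m|>e^{-j}\}$, $j=1,\dots,L$. The points $b$ sharing one sequence form a *cell*. The *defect* $k$ of a cell is the number of indices $j$ for which $S_j$ is not optimal. We estimate each factor of Eq.(3) on a cell.

*Prior.* If site $m$ belongs to $k_m$ of the $L$ sets, then $b_m$ is confined to a range of prior probability $\asymp e^{k_m-L}$. Hence the cell has prior probability $\asymp\exp(-\sum_j(M-|S_j|))$. This order is unchanged if we insert the weight $e^{\|b\|^2/4}$, or if we require all $|b_m|\le1$.

*Determinant.* Expansion in principal minors gives $D^2=\sum_{\mathcal I}\det(V_{\mathcal I}^tV_{\mathcal I})\prod_{m\in\mathcal I}(b_m/\epsilon)^2$, where $\mathcal I$ runs over the linearly independent sets. These are closed under taking subsets, so

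$$D\asymp\max_{\mathcal I}\prod_{m\in\mathcal I}\max(1,|b_m|/\epsilon).$$

The $m$-th factor is at least $ce^{k_m}$, and it is at most $Ce^{k_m}$ if $|b_m|\le1$. Moreover,

$$\sum_{m\in\mathcal I}k_m=\sum_j|\mathcal I\cap S_j|\le\sum_j\rho(S_j),$$

with equality when $\mathcal I$ is built by extending a basis of $S_1$ successively to $S_2,\dots,S_L$. Thus $D\ge c\exp\sum_j\rho(S_j)$, and the matching upper bound holds if all $|b_m|\le1$.

*Quadratic term.* Since $\Omega\succeq\epsilon^2I$, the quantity $Q$ differs from $Q^*=\|\Omega^{-1/2}Y^*\|$ by at most $\|\Xi\|$. If $S_1$ is feasible, then $Y^*=VBA_0$ with $\|A_0\|\le C$, so $Q^*\le C$.

If $S_j$ is infeasible, there is a unit vector $h$ orthogonal to the columns of $V_{S_j}$ with $\|h^tY^*\|\ge c$. As $h^t\Omega h\le Ce^{-2j}$, we get $Q^*\ge ce^j$. The infeasible sets form an initial segment of the sequence. If there are $j_0$ of them, it follows that $Q^2/4\ge(2\lambda+1)j_0-C\omega$.

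*Summation.* We have $f\ge0$ on all sets, and $f\ge2\lambda+1$ on feasible sets that are not optimal. The three estimates therefore give

$$\int_{\rm cell}e^{(Q^2+\|b\|^2)/4}\,e^\ell\phi(b)db\le e^{C\omega}e^{-2\lambda L-k}. \tag{6}$$

They also show that a cell of defect zero contributes at least $e^{-C\omega}e^{-2\lambda L}$ to Eq.(3).

A cell is specified by a chain of distinct sets and their repetition numbers, which sum to $L$. Hence there are at most $C(k+1)^{M+1}L^{\kappa-1}$ cells of defect $k$, and at least $\binom{L-1}{\kappa-1}$ of defect zero. Summing over the cells, and using $e^{-2\lambda L}\asymp n^{-\lambda}$, proves Eq.(5). (Q.E.D.)

The same summation gives a bound that we use below:

$$\bigl\langle\exp\{(Q^2+\|b\|^2)/4+k/2\}\bigr\rangle\le e^{C\omega}. \tag{7}$$

### 5.2 Limit of Bayes Posterior

Let $\psi$ be the marginal prior density of one row $x_m$.

**Theorem 2.** *Assume Condition 1. Then*

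$$2\lambda=UK+R, \tag{8}$$

*and there is a smallest optimal set $S_*$, which contains $T$. The Bayes posterior of $X$ converges weakly to the distribution on the affine space*

$$\mathcal X=\{X:\ VX=Y^*,\ x_m=0\text{ for }m\notin S_*\}$$

*with density proportional to $\prod_{m\in S_*}\psi(x_m)$. In this limit, every site of $S_*$ has a nonzero current almost surely. The posterior is consistent, i.e., it concentrates at $X^*$, if and only if the irrelevant sites can be divided into $U$ well-posed groups, some possibly empty.*

(Proof) *Step 1: optimal sets.* Adding to $S$ a site whose column lies in its span lowers $f$. So, by Condition 1(b), every optimal set contains $T$. Conversely, every superset of $T$ is feasible. The optimal sets are therefore the minimizers of $f$ among the supersets of $T$.

Submodularity of the rank gives $f(S\cap S')+f(S\cup S')\le f(S)+f(S')$. Hence the optimal sets are closed under intersection, and $S_*$ exists. For $S'\subseteq T^c$,

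$$f(T\cup S')=UK+U\{\rho(T\cup S')-K\}+|T^c\setminus S'|.$$

Eq.(8) now follows from the matroid union theorem in Appendix A.

*Step 2: the scales.* Write $S=S_*$, and for an integer $J\ge 1$ define

$$\mathcal H_J=\{|b_m|>e^{-J}\text{ for all }m\in S\},\qquad \mathcal G_J=\mathcal H_J\cap\{|b_m|\le e^{-\lfloor\sqrt L\rfloor}\text{ for all }m\notin S\}.$$

No proper subset of $S$ is optimal. So a cell lies in $\mathcal G_J$ if its defect is less than $J$ and $S$ occurs at least $\sqrt L$ times in its sequence. By Eq.(7), the defect is at least $J$ with posterior probability at most $e^{C\omega-J/2}$.

Consider the remaining cells, with defect less than $J$ and fewer than $\sqrt L$ occurrences of $S$. A chain has at most $\kappa-1$ optimal sets other than $S$, because $S$ is contained in all of them. For fixed $J$, these cells thus number $O(\sqrt L\,L^{\kappa-2})$, and there are none for large $L$ if $\kappa=1$. Each has posterior probability $O(L^{1-\kappa})$ by Eqs.(5) and (6). Consequently,

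$$\lim_{J\to\infty}\liminf_{n\to\infty}p(\mathcal G_J)=1. \tag{9}$$

*Step 3: the currents.* Given $b$, the posterior of $A$ is normal, with mean of norm at most $Q$ and covariance at most $I$. By Eqs.(7) and (9), $X_{S^c}\to0$ in posterior probability.

Condition on all the parameters outside $S$. Then $(b_S,X_S)$ follows the posterior of the model with lead field $V_S$. Its datum $Y'$ is the projection of $\bar Y-V_{S^c}X_{S^c}$ onto the span of $V_S$, and $Y'\to Y^*$ in posterior probability. The likelihood of $b_S$ is the normal density at $Y'$ with column covariance $\epsilon^2I+V_SB_S^2V_S^t$ on that span.

On $\mathcal H_J$, this covariance is uniformly positive definite. So the likelihood is bounded and converges pointwise as $(\epsilon,Y')\to(0,Y^*)$. The conditional normal law of $X_S$ given $b_S$ converges as well. By dominated convergence, for each large $J$, the posterior of $(b_S,X)$ conditioned on $\mathcal H_J$ converges to the law on $\mathcal H_J\times\mathcal X$ with density proportional to

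$$\prod_{m\in S}\phi(b_m)\,\mathcal N_U(x_m;0,b_m^2I),$$

where $\mathcal N_U$ is the normal density. Let $Z_J$ be the integral of this product. For $J'>J$,

$$Z_J/Z_{J'}=\lim_n p(\mathcal H_J\mid\mathcal H_{J'})\ge\liminf_n p(\mathcal G_J).$$

Hence $\sup_JZ_J<\infty$. Letting $J\to\infty$ with Eq.(9), and integrating out $b_S$, gives the stated limit.

*Step 4: consistency.* Let $m\in S\setminus T$. Then $v_m$ lies in the span of the other columns of $V_S$, since otherwise $f(S\setminus\{m\})=f(S)-U+1\le f(S)$. So $x_m$ is not constant on $\mathcal X$, and it is nonzero almost surely. The latter also holds for $m\in T$, because $X^*\in\mathcal X$.

Thus the posterior is consistent exactly when $S=T$. This means $2\lambda=f(T)=UK+M-K$, which by Eq.(8) is $R=M-K$. (Q.E.D.)

### 5.3 Variational Bayes Solution

Under (R1) or (R2), let $\hat A$ and $\hat b$ be the means of $r$, so that $\hat X=\hat B\hat A$. Let $\Sigma_a=U^{-1}\langle(A-\hat A)(A-\hat A)^t\rangle_r$, and let $\Sigma_b$ be the covariance of $b$. Apart from the entropy, $\bar F$ depends only on these moments. So we may take $r$ normal, with independent columns of $A$ having covariance $\Sigma_a$.

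Let $\alpha_1\ge\dots\ge\alpha_M$ and $\beta_1\ge\dots\ge\beta_M$ be the square roots of the eigenvalues of $\Sigma_a$ and $\Sigma_b$, and put $\alpha_0=\beta_0=1$. Define

$$\delta^2=\langle\|VX-Y^*\|^2\rangle_r,\qquad \Lambda=1+\langle\|A\|^2+\|b\|^2\rangle_r,\qquad \mathcal V=\prod_{i=1}^M\alpha_i^U\beta_i.$$

Then

$$2\bar F=n\langle\|\bar Y-VX\|^2\rangle_r+\Lambda-2\log\mathcal V+\text{const}. \tag{10}$$

This is a coercive function of the moments, so a minimizer exists. The next lemma limits how widely two independent factors can spread while fitting the field.

**Lemma 1.** *If $0\le i,j\le M$ and $i+j=M-K+1$, then $\alpha_i\beta_j\le C\Lambda\delta$.*

(Proof) For any $A'$, $b'$ and scalars $\tau,\tau'$,

$$\bigl\|V\,\mathrm{diag}(\tau'\hat b+b')(\tau\hat A+A')-\tau\tau'Y^*\bigr\|^2\le\delta^2\bigl(\tau^2+\|\Sigma_a^{-1/2}A'\|^2\bigr)\bigl(\tau'^2+\|\Sigma_b^{-1/2}b'\|^2\bigr). \tag{11}$$

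Indeed, the matrix on the left is bilinear in $(\tau,\Sigma_a^{-1/2}A')$ and $(\tau',\Sigma_b^{-1/2}b')$, and the squares of its coefficients sum to $\delta^2$.

Fix a unit vector $h$ for which $\Phi=\mathrm{diag}(V^th)$ is invertible. Let $\mathcal A$ be spanned by the $i$ leading eigenvectors of $\Sigma_a$, and $\mathcal B$ by the $j$ leading eigenvectors of $\Sigma_b$. Eq.(11) with $\tau=\tau'=0$ gives

$$|a^t\Phi b'|\le\delta\|a\|\|b'\|/(\alpha_i\beta_j)\qquad(a\in\mathcal A,\ b'\in\mathcal B).$$

We may suppose that $\alpha_i\beta_j/\delta$ exceeds a large constant, as otherwise the lemma holds. Then orthonormal bases of $\mathcal A$ and $\Phi\mathcal B$ together form an $M\times(i+j)$ matrix with Gram matrix at least $I/2$. In particular $i+j\le M$, so $K\ge1$.

By the Cauchy-Binet formula, some maximal minor of this matrix has absolute value at least $c$. Its Laplace expansion yields *disjoint* sets $\mathcal I$ and $\mathcal J$, of sizes $i$ and $j$, on which the respective bases have minors of absolute value at least $c$. All the singular values of these two blocks are at most one, so their inverses are bounded.

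We can therefore choose $A'$ with columns in $\mathcal A$, and $b'\in\mathcal B$, both of norm at most $C\sqrt\Lambda$, such that $\hat A+A'$ vanishes on the rows $\mathcal I$ and $\hat b+b'$ vanishes on $\mathcal J$. Their product has at most $K-1$ nonzero rows. By the definition of $K$, its field is at distance at least $c$ from $Y^*$. Since $\alpha_i^2,\beta_j^2\le\Lambda$, Eq.(11) with $\tau=\tau'=1$ gives $c\le C\Lambda\delta/(\alpha_i\beta_j)$. (Q.E.D.)

**Theorem 3.** *For every $V$ and $X^*$, under either (R1) or (R2),*

$$\bigl|2\min\bar F-(M+UK)\log n\bigr|\le C\omega. \tag{12}$$

*Under (R1), all but $K$ rows of the VB estimator are $O(n^{-1/2})$. If Condition 1 holds, the VB posterior satisfies $\langle\|X-X^*\|^2\rangle_r=O(n^{-1})$ under (R1) for every $U$, and under (R2) for $U\ge2$.*

(Proof) Put $q=M+UK$. By Lemma 1 and $\alpha_i^2\le\Lambda$,

$$\mathcal V=\prod_{i\le M-K}\alpha_i^{U-1}\,(\alpha_i\beta_{M-K+1-i})\prod_{i>M-K}\alpha_i^U\beta_i\le C\Lambda^C\delta^q. \tag{13}$$

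The first term of Eq.(10) is at least $n\delta^2/2-\|\Xi\|^2$. Absorbing the logarithms of $n\delta^2$ and $\Lambda$ into the linear terms, we obtain

$$2\bar F\ge q\log n+n\delta^2/4+\Lambda/2-C\omega.$$

For the upper bound, take a solution of $VX=Y^*$ with $K$ nonzero rows. On those rows, set $\hat b_m=1$, $\hat a_m=x_m$, and all variances to $1/n$. On the others, take zero means, variance $1$ for the elements of $A$, and variance $1/n$ for $b_m$. This distribution satisfies (R1) and has $2\bar F\le q\log n+C\omega$, which proves Eq.(12).

It follows that the VB posterior satisfies

$$n\delta^2+\Lambda\le C\omega,\qquad \mathcal V\ge e^{-C\omega}\epsilon^q. \tag{14}$$

Hence every factor in Eq.(13) has the order of its upper bound, with constants depending on $\Xi$. In particular, $\prod_i\alpha_i\beta_i$ is of order $\epsilon^{M+K}$. If $U\ge2$, then also $\alpha_{M-K}$ is bounded below and $\beta_1=O(\epsilon)$.

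Under (R1), let $\sigma_{a_m}$ and $\sigma_{b_m}$ be the standard deviations at site $m$, and let $\sigma_m=\sigma_{a_m}\sigma_{b_m}$. The rows of $X$ are independent, so

$$\delta^2/\|v_m\|^2\ge\langle\|x_m-\hat x_m\|^2\rangle_r=U\sigma_{a_m}^2\hat b_m^2+\sigma_{b_m}^2\|\hat a_m\|^2+U\sigma_m^2\ge\sigma_m(\|\hat x_m\|+\sigma_m).$$

Thus $\sigma_m=O(\epsilon^2/(\epsilon+\|\hat x_m\|))$. Since $\prod_m\sigma_m=\prod_i\alpha_i\beta_i$, we get $\prod_m(\epsilon+\|\hat x_m\|)=O(\epsilon^{M-K})$. As $V\hat X\to Y^*$, the $K$ largest rows of $\hat X$ are bounded away from zero. The other rows are therefore $O(\epsilon)$. Let $S$ index the $K$ largest rows.

Under (R2) with $U\ge2$, let $S=\{m:|\hat b_m|>C_1\epsilon\}$, with $C_1$ large depending on $\Xi$. Eq.(11) with $\tau=0$, $\tau'=1$, and $b'=0$ gives $\|V\hat Ba\|=O(\epsilon)$ for unit vectors $a$ in the span of the $M-K$ leading eigenvectors of $\Sigma_a$. If $S$ contained $K+1$ linearly independent columns, some such $a$ would be supported on them, and $\|V\hat Ba\|\ge cC_1\epsilon$. This is a contradiction.

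In both cases, $\rho(S)\le K$, and $\langle\|x_m\|^2\rangle_r=O(\epsilon^2)$ for $m\notin S$. So $S$ is feasible for large $n$, and Condition 1 forces $S=T$. Since $V_T$ is injective and $\delta=O(\epsilon)$, the last claim follows. (Q.E.D.)

The third restriction behaves differently. Mean field approximations are known to recover the learning coefficient in normal crossing coordinates [11]. Here the original coordinates $(X,b)$ suffice.

**Theorem 4.** *Under (R3), $F\le\inf\bar F\le\lambda\log n+C\omega$ for all large $n$. If Condition 1 holds and $\kappa=1$, trial distributions within a constant of the infimum concentrate at $X^*$ if and only if the Bayes posterior does.*

(Proof) Take an optimal set $S$. Put $b_m^0=1/2$ for $m\in S$, and $b_m^0=e^{-L}$ otherwise. Let $r(b)$ be the prior conditioned on the box $\prod_m[b_m^0,2b_m^0]$, and let $r(X)$ be the posterior of $X$ given $b=b^0$. On the box, $\phi(X|b)\ge2^{-MU}\phi(X|b^0)$. The estimates in the proof of Theorem 1 then give

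$$\bar F(r)\le L(M-|S|)-\ell(b^0)+C\le Lf(S)+C\omega,$$

which proves the upper bound. The lower bound follows from Eq.(1).

If $\kappa=1$, any nearly optimal $r$ has $\mathrm{KL}(r\|p)=O(1)$ by Theorem 1. Every event $\mathcal S$ satisfies

$$r(\mathcal S)\log(1/p(\mathcal S))\le\mathrm{KL}(r\|p)+\log2.$$

If $p$ is consistent, apply this to the complement of a ball around $X^*$. Otherwise the limit in Theorem 2 has no atom, and we apply it to a sufficiently small ball. (Q.E.D.)

### 5.4 Comparison of Generalization Errors

Let $d=N-K$, and let $w_1,\dots,w_d$ be the eigenvalues of a standard $d\times d$ Wishart matrix $W$ with $U$ degrees of freedom. Define

$$\mu(d,U)=\mathbb E\sum_{i:\,w_i>U}(w_i-U)^2/w_i.$$

This is the risk at zero of a matrix shrinkage rule of Efron-Morris type [14], the kind that solves the VB approach in LNNs [6]. Each term is less than both $w_i$ and $(w_i-U)^2/U$. Since $\mathbb E\,\mathrm{tr}\,W=dU$ and $\mathbb E\,\mathrm{tr}(W-UI)^2=Ud(d+1)$,

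$$\mu(d,U)<d\min(U,d+1)\qquad(d\ge1). \tag{15}$$

**Theorem 5.** *Assume Condition 1. The Bayes estimation and the VB estimator under (R1) satisfy*

$$\lim_{n\to\infty}2nG_{\rm Bayes}(n)=UK+R,\qquad \limsup_{n\to\infty}2nG_{\rm VB}(n)\le UK+\mu(d,U). \tag{16}$$

The first formula is the usual relation between the generalization error and $\lambda$ [3]. We prove it directly, since our parameter space is not compact.

(Proof) *Bayes estimation.* The predictive density is a ratio of successive marginal likelihoods, so $G_{\rm Bayes}(n)=\mathbb EF(n+1)-\mathbb EF(n)$. Regarding $n$ as real, it suffices to show that $2n\,\partial F/\partial n$ is bounded by $C\omega$ and tends to $2\lambda$.

Let $S=S_*$ and $\mathcal D=\epsilon\,\partial_\epsilon+\sum_{m\notin S}b_m\partial_{b_m}$. Integration by parts in Eq.(3) gives

$$2n\frac{\partial F}{\partial n}=\langle\epsilon\,\partial_\epsilon\ell\rangle=\langle\mathcal D\ell\rangle+\sum_{m\notin S}\bigl(1-\langle b_m^2\rangle\bigr). \tag{17}$$

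Split $\Omega=\Omega_1+\Omega_2$ with $\Omega_1=V_SB_S^2V_S^t$, and put

$$H=\Omega_2^{1/2}\Omega^{-1}\Omega_2^{1/2},\qquad \zeta=\epsilon\,\Omega_2^{-1/2}\Xi,\qquad \eta=\Omega_2^{1/2}\Omega^{-1}\bar Y.$$

From $\mathcal D\Omega=2\Omega_2$ and $\mathcal D\bar Y=\epsilon\Xi$, we find

$$\mathcal D\ell=U(N-\mathrm{tr}H)+\|\eta\|^2-\zeta\cdot\eta,\qquad \|\zeta\|\le\|\Xi\|,\quad\|\eta\|\le Q.$$

On $\mathcal G_J$, we have $\Omega_2\to0$ uniformly, while the $\rho(S)$ nonzero eigenvalues of $\Omega_1$ are bounded below. Hence $H$ has $N-\rho(S)$ eigenvalues equal to one, and the others tend to zero. Since $S$ is feasible,

$$\eta-H\zeta=(I-H)\,\Omega_2^{1/2}\Omega_1^-Y^*\to0,$$

where $\Omega_1^-$ is the Moore-Penrose inverse. Thus $\mathcal D\ell\to U\rho(S)$, and $b_m\to0$ for $m\notin S$, uniformly on $\mathcal G_J$.

By Eq.(7), the posterior second moments of $\mathcal D\ell$ and $\|b\|^2$ are at most $C\omega^2$. So Eq.(17) is bounded by $C\omega$ and, by Eq.(9), tends to $U\rho(S)+M-|S|=2\lambda$.

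*VB estimator.* Put $\Delta=\sqrt n(\bar Y-V\hat X)$ and $\Theta=\Xi-\Delta$, so that $2nG_{\rm VB}=\mathbb E\|\Theta\|^2$. Eq.(14) gives $\|\Theta\|^2\le C\omega$.

For a site $m$, let $\bar v_m=v_m/\|v_m\|$, $g=n\|v_m\|^2$, and $z=\hat x_m+g^{-1/2}\bar v_m^t\Delta$. With the index $m$ omitted, the stationarity conditions, Eqs.(20)–(23) of [1], are

$$\hat a=g\sigma_a^2\hat bz,\qquad \hat b=g\sigma_b^2\,z\cdot\hat a,\qquad \sigma_a^{-2}=1+g(\hat b^2+\sigma_b^2),\qquad \sigma_b^{-2}=1+g(\|\hat a\|^2+U\sigma_a^2).$$

Let $s_m=g\sigma_a^2\hat b^2\in[0,1)$ and $\gamma_m=s_m/(1-s_m)$. Then $\hat x_m=s_mz$ and $\bar v_m^t\Delta=\sqrt g(1-s_m)z$. If $s_m>0$, the conditions give

$$g^2\sigma_a^2\|z\|^2=\sigma_b^{-2}\ge g\sigma_a^2(gs_m\|z\|^2+U),$$

that is, $g(1-s_m)\|z\|^2\ge U$. Hence, for every site,

$$\sqrt n\,v_m\hat x_m=\gamma_m\bar v_m\bar v_m^t\Delta,\qquad \gamma_m\|\bar v_m^t\Delta\|^2\ge Us_m. \tag{18}$$

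For $m\notin T$, Eq.(18) and Theorem 3 give $U\gamma_m^2/(1+\gamma_m)\le g\|\hat x_m\|^2=O(1)$, so $\gamma_m=O(1)$. For $m\in T$, we have $z\to x_m^*\ne0$, and $|\hat b|\ge\|\hat x_m\|/\sqrt\Lambda$ is bounded below. Therefore

$$1-s_m=\sigma_a^2+g\sigma_a^2\sigma_b^2\le\frac1{g\hat b^2}+\frac1{g\|z\|^2}=O(n^{-1}),$$

and $\bar v_m^t\Delta\to0$.

Let $\Pi$ project onto the $d$-dimensional orthogonal complement of the span of $V_T$. We have shown that $(I-\Pi)\Delta\to0$. So $\|(I-\Pi)\Theta\|^2$ tends to $\|(I-\Pi)\Xi\|^2$, whose mean is $UK$.

Denote multiplication by $\Pi$ by a prime. Put $\Gamma=\sum_{m\notin T}\gamma_m\bar v_m'\bar v_m'^{\,t}$ and $P=\Gamma(I+\Gamma)^{-1}$. Eq.(18) gives $\Theta'=\Gamma\Delta'+o(1)$, and hence $\Theta'=P\Xi'+o(1)$. Because $\Gamma\succeq\gamma_m\bar v_m'\bar v_m'^{\,t}$ and $\|\bar v_m'\|\le1$,

$$\mathrm{tr}P=\sum_{m\notin T}\gamma_m\bar v_m'^{\,t}(I+\Gamma)^{-1}\bar v_m'\le\sum_{m\notin T}s_m.$$

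So Eq.(18) also gives $\Theta'\cdot\Delta'\ge U\,\mathrm{tr}P-o(1)$. With the Wishart matrix $W=\Xi'\Xi'^{\,t}$,

$$\|\Theta'\|^2=2\Theta'\cdot\Xi'-\|\Theta'\|^2-2\Theta'\cdot\Delta'\le2\,\mathrm{tr}\,P(W-UI)-\mathrm{tr}\,P^2W+o(1).$$

In an eigenbasis of $W$, we have $P_{ii}\ge0$ and $(P^2)_{ii}\ge P_{ii}^2$. The difference of the traces is therefore at most

$$\sum_i\{2P_{ii}(w_i-U)-w_iP_{ii}^2\}\le\sum_{i:\,w_i>U}(w_i-U)^2/w_i.$$

The reverse Fatou lemma, with the bound $\|\Theta\|^2\le C\omega$, completes the proof. (Q.E.D.)

**Corollary 1.** *Let $V$ be in general position, and let $X^*$ have $K<N$ nonzero rows and satisfy Condition 1(b). Then*

$$2\lambda=\min(UN,\ UK+M-K),$$

*and the following hold.*

1. *The Bayes posterior is consistent if and only if $U\ge(M-K)/(N-K)$.*
2. *Below this threshold, it eliminates no site, and its generalization error agrees to order $1/n$ with the ML value $UN/(2n)$. The VB approach under (R3) is inconsistent as well.*
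3. *The VB posterior under (R1) is consistent for every $U$. Its estimator satisfies $\limsup G_{\rm VB}/G_{\rm Bayes}<1$ for every $U$ up to the threshold, and for all $U$ if $M-K\ge d(d+1)$.*

(Proof) The well-posed groups are the subsets of $T^c$ of size at most $d$, so $R=\min(M-K,Ud)$. An optimal set contains every site in its span. It is therefore either the full set, with $f=UN$, or a linearly independent set $S\supseteq T$, with $f=M+(U-1)|S|\ge f(T)$. Below the threshold, $UN<f(T)$, so the full set is the only optimal set and $\kappa=1$. The claims follow from Theorems 2–5 and Eq.(15). (Q.E.D.)

## 6 Discussion

### 6.1 Features

Eq.(4) expresses a competition between two costs. Fitting one sensor direction at all the time points costs $U$, whereas silencing one site costs $1$. To save a direction, the posterior must silence every site that can produce it. When such sites are too numerous, it keeps them all. For example, in the situation of Corollary 1 with $N=200$, $M=10^4$, and $K=5$, the Bayes estimation eliminates every irrelevant site if $U\ge52$, and none if $U\le51$.

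This dense phase gains its volume from combinations of $A$ that cancel at the sensors. Which combinations cancel depends on $b$, and Lemma 1 shows that independent factors cannot capture this volume. Below the threshold, the VB posterior under (R1) is at divergence $\frac12(M+UK-UN)\log n+O(1)$ from the Bayes posterior, and it is the one that finds the true sources.

The effect of simplifying the setting of [2] was left open in [1]. By Theorem 3, independence among the elements has no effect on the coefficient of $\log n$. By Theorem 4, the change from the independence of $(X,b)$ to that of $(A,b)$ can decide consistency. This comparison concerns only the factorization in [2], whose hyperprior differs from ours.

Theorem 3 also bears on the shrinkage estimator proposed in [1], which tends to the minimum norm solution. If $M\ge2$, all the columns are parallel, and $Y^*\ne0$, that solution has no zero row, whereas the VB estimator retains one site. Hence Inequality (37) of [1] does not hold at the global minimizer for large $n$.

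### 6.2 Choice of Hyperprior

Consistency of the exact posterior can be restored through the shape of the hyperprior. Give $b_m$ a density proportional to $|b_m|^{\nu-1}e^{-b_m^2/2}$, where $0<\nu\le1$. A cell then has prior probability $\asymp\exp(-\nu\sum_j(M-|S_j|))$.

The proofs of Theorem 1 and of the limit law in Theorem 2 apply with $f(S)=U\rho(S)+\nu(M-|S|)$, and with $k$ replaced by $ck$ in Eqs.(6) and (7). In the situation of Corollary 1, the posterior is thus consistent exactly when

$$\nu\le U(N-K)/(M-K).$$

The shape must therefore decrease as the source grid is refined. No fixed choice of the prior variances can substitute for this, since Eq.(4) does not involve them.

## 7 Conclusions and Future Work

We have determined the learning coefficient and its multiplicity for the ARD of [1]. Under Condition 1, its exact posterior eliminates all the irrelevant sites precisely when they can be divided into $U$ well-posed groups. The optimal fully factorized VB posterior eliminates them whether or not such a division exists.

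Our limits are taken at a fixed lead field, and the constants depend on its conditioning. The VB results concern global minimizers, which an iterative algorithm need not find. It remains open whether the VB estimator has a smaller asymptotic generalization error than the Bayes estimation for every lead field and every $U$ when Condition 1 holds with $K<N$.

## A Matroid Union Theorem

Let $\rho'$ be the rank function of a matroid on a finite set $\mathcal M$. The theorem of Edmonds and Nash-Williams [15, Chapter 42] states that the largest size of a union of $U$ independent sets is

$$\min_{S'\subseteq\mathcal M}\bigl\{U\rho'(S')+|\mathcal M\setminus S'|\bigr\}.$$

We apply it to $\mathcal M=T^c$, with the columns $v_m$ taken modulo the span of $V_T$. Then $\rho'(S')=\rho(T\cup S')-K$, and the independent sets are the well-posed groups.
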